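\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\CFFf}{\mathrm{CFFf}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A counting proof of the $4/3$ bound for the on-line packing algorithm CFFf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carli, Henriot, Cohen and Tomasik model the energy used by a private Cloud as a packing problem. Bins have several capacities and costs, and each item may be cut at most $D\geq 1$ times. Their main guarantee concerns the on-line algorithm CFFf. On a feasible instance in which every bin costs its capacity, CFFf pays at most $\frac43 S_L+2b_{\max}$, where $S_L$ is the total item size and $b_{\max}$ is the largest capacity.

We prove this theorem by a single count of bins, with no division of the fragments into categories and no auxiliary result. The count holds for every fill factor of the algorithm and lowers the additive term to $\frac53 b_{\max}$. It also gives the asymptotic factor $\frac43$ for monotone costs, a case that the 2014 paper leaves for future work. We add a direct proof of that paper's strong NP-completeness theorem.
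\end{abstract}

\section{Introduction}\label{introduction}

The energy bill of a computing center depends on which servers are running, and hence on how tasks are distributed among them. Carli, Henriot, Cohen and Tomasik~\cite{CHCT} treat this distribution as a packing problem, with tasks as items and servers as bins. Their model has three features:
\begin{enumerate}
\item a task may be shared among at most $D+1$ servers, where $D\geq1$;
\item servers come in several capacities;
\item a larger server costs no less in total, and no more per unit of capacity, than a smaller one.
\end{enumerate}

The main approximation result of~\cite{CHCT}, its Theorem~5, concerns an on-line algorithm called CFFf. Suppose that the list $L$ can be packed and that each bin costs its capacity. The theorem states that
\begin{equation}
\CFFf(L)\leq \tfrac43 S_L+2b_{\max},
\label{original}
\end{equation}
where $S_L$ is the total item size and $b_{\max}$ is the largest capacity. Its proof sorts items and fragments into four categories and estimates the cost of each separately.

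We show that it is enough to count bins. Once two exceptional bins are set aside, every bin holds at least $b_{\max}/2$, and at least half of the bins hold $b_{\max}$. Their average load is therefore at least $\frac34b_{\max}$, which gives~\eqref{original}. The complete proof is in Subsection~\ref{linear}, and it can be read directly after the description of the algorithm in Subsection~\ref{algorithm}.

Costs play no part in this count. It therefore extends to monotone costs (Subsection~\ref{monotone}), as asked in the conclusions of~\cite{CHCT}. Section~\ref{evaluation} shows that the two constants in our bound in terms of $S_L$ are best possible for CFFf.

Section~\ref{related} introduces the notation and says which ideas are borrowed. Section~\ref{problems} defines the problems. It also gives a short proof of the complexity result of~\cite{CHCT}, its Theorem~1, on which the rest of the paper does not depend.

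\section{Related Works}\label{related}

We write $L=(s_1,\ldots,s_n)$ for a list of item sizes and $S_L=\sum_i s_i$. The \emph{load} of a bin is the total size that it holds. The Bin Packing Problem (BPP) asks whether items of integer sizes between $1$ and $b$ fit, uncut, into $k$ bins of capacity $b$. It is NP-complete in the strong sense~\cite{GJ}.

First Fit opens a bin only when no earlier bin has room. Consequently it leaves at most one bin with load at most $b/2$. This observation is classical (see~\cite{Johnson} for such algorithms), and we prove the version that we need.

\subsection{Variable-Sized Bin Packing with Cost}

Here there are $m$ classes of bins, each in unlimited supply. Class $j$ has capacity $b_j$ and cost $c_j$. The largest class has capacity $b_{\max}$ and cost $c_{\max}$. The cost is \emph{linear} if $c_j=b_j$ for all $j$. It is \emph{monotone} if
\[
b_j\leq b_l \quad\Longrightarrow\quad c_j\leq c_l \ \text{ and }\ \frac{c_j}{b_j}\geq\frac{c_l}{b_l}.
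\]
For linear costs, Kinnersley and Langston~\cite{KL} introduced a variant of First Fit, FFf, in which a \emph{fill factor} $f\in[\frac12,1]$ governs the choice of a new bin.

\subsection{Bin Packing with Item Fragmentation}

Filling bins one after another and cutting the item that overflows is McNaughton's wrap-around rule~\cite{McN}. Menakerman and Rom~\cite{MR} study it as a packing algorithm, and~\cite{CHCT} calls it Next Fit with Cuts (NFC). Items larger than every bin were considered by Xing~\cite{Xing}. Shachnai and Tamir~\cite{ST} study the complexity of the related scheduling problem in which each job may use a limited number of machines.

Chung et al.~\cite{CGMV} and Epstein and van Stee~\cite{EvS} limit the number of fragments per bin instead. The hardness proof in~\cite{CHCT} reduces from that problem, whereas ours starts from the BPP. We borrow from~\cite{CGMV} the ideas of representing a packing by a graph and of removing its cycles, and we claim no novelty for this technique.

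\subsection{Survey conclusions}

The only earlier proof of~\eqref{original} known to us is the one in~\cite{CHCT}.\footnote{All comparisons and numbering refer to the 2014 arXiv version. We have not consulted the text of the journal version.} It treats separately the items packed by NFC and three kinds of remainders of larger items. These are the remainders alone in a largest bin ($X$), those sharing a largest bin ($Y$), and those in a smaller bin ($Z$). The estimate for $Y$ relies on bins being two-thirds full, and the estimate for $Z$ relies on the fill factor.

The estimate for $X$ averages a half-full bin with a full bin produced by the same item. We keep this idea, which is due to Carli et al. Our contribution is to apply it to every bin opened for a remainder, whatever its capacity and later contents. The categories, the two-thirds property and the fill factor then drop out of the argument.

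\section{Problem Definitions and Analysis}\label{problems}

Both problems below come from~\cite{CHCT}. Item sizes, fragment sizes, capacities, costs and $D$ are positive integers. A \emph{packing} cuts each item into at most $D+1$ fragments and assigns them to bins so that no load exceeds the capacity of its bin. Empty bins are not counted.

\subsection{Auxiliary Problem}

\begin{definition}
{\bf Variable-Sized Bin Packing with Item Fragmentation Problem (VS-IF-P)}\\
{\bf Input:} a list $L$, capacities $b_1,\ldots,b_m$, a cut limit $D$ and an integer $k$.\\
{\bf Question:} Does $L$ have a packing with at most $k$ bins?
\end{definition}

Fragments of one item that lie in the same bin can be merged, and we assume that this has been done. The \emph{graph} of a packing has the items and the bins as vertices. Each fragment is an edge joining its item to its bin.

\begin{theorem}\label{hardness}
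The VS-IF-P is strongly NP-complete. This holds already for one bin class and any fixed $D\geq1$.
\end{theorem}

\begin{proof}
Take a BPP instance with sizes $a_1,\ldots,a_n$ and $k$ bins of capacity $b$. Put $s_i=Db+a_i$ and allow $nD+k$ bins of capacity $b$. For fixed $D$ these numbers are polynomially bounded in $n$, $k$ and $b$.

If the $a_i$ fit into $k$ bins, we cut $D$ fragments of size $b$ from each $s_i$ and obtain a packing with at most $nD+k$ bins.

Conversely, take a packing of the $s_i$ with at most $nD+k$ bins. Consider a connected component of its graph with $u$ items and $v$ bins, and let $a>0$ be the sum of the $a_i$ over its items. Connectivity and capacity give, respectively,
\[
u+v-1\leq u(D+1), \qquad uDb+a\leq vb .
\]
The first inequality says that $v\leq uD+1$, and the second implies $v>uD$. Hence $v=uD+1$, and then $a\leq b$. The total number of bins is thus $nD$ plus the number of components. So the components divide the $a_i$ into at most $k$ groups, each of sum at most $b$.

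For fixed $D$, the packing itself certifies membership in NP. If $D$ is given in binary, we shorten the certificate as follows. Use only bins of capacity $b_{\max}$. Around any cycle of the graph, alternately increase and decrease the fragments by a common amount until one vanishes. This preserves item sizes, loads and integrality, so we may assume that the graph is a forest. Fewer than $n$ bins are then shared by two or more items. It suffices to list their contents and, for each item, the number of bins that it occupies alone. All constraints can be checked from these data in polynomial time.
\end{proof}

\subsection{Main Problem}

\begin{definition}
{\bf Variable-Sized Bin Packing with Cost and Item Fragmentation Problem (VS-CIF-P)}\\
{\bf Input:} a list $L$, capacities $b_1,\ldots,b_m$, costs $c_1,\ldots,c_m$, a cut limit $D$ and a budget $e$.\\
{\bf Question:} Does $L$ have a packing whose bins cost at most $e$ in total?
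\end{definition}

From now on we minimize the cost and denote the minimum by $\OPT(L)$. An instance is \emph{feasible} if it has a packing, that is, if $s_i\leq(D+1)b_{\max}$ for every $i$.

\section{Algorithms}\label{algorithms}

\subsection{The On-line Algorithm CFFf}\label{algorithm}

We restate Algorithm~2 of~\cite{CHCT}. Fix $f\in[\frac12,1]$. An arriving item of size $t\leq b_{\max}$ is handled by Step~1, and a larger item by Steps~2--4.

\begin{enumerate}
\item \emph{NFC.} This step maintains its own sequence of bins of capacity $b_{\max}$. Put as much of the item as possible into the last of them, if there is one. If anything is left, put it into a new bin of the sequence.

\item \emph{Cutting.} While the size left exceeds $b_{\max}$, cut off a fragment of size $b_{\max}$ and put it into a new bin of that capacity. This leaves a \emph{remainder} $r$ with $0<r\leq b_{\max}$.

\item \emph{Fitting.} If an opened bin has room for $r$, put $r$ into the first such bin.

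\item \emph{Opening.} Otherwise put $r$ into a new bin. If $r\leq b_{\max}/2$, choose capacity $b_{\max}$. If $r>b_{\max}/2$, choose the smallest capacity in $[r,r/f]$, or $b_{\max}$ if there is none.
\end{enumerate}

Step~3 may search all opened bins or only those opened in Step~4. Everything below holds under either convention.

Step~1 cuts an item at most once, and Step~2 cuts it $\lceil t/b_{\max}\rceil-1$ times. On a feasible instance with $D\geq1$ the output is therefore a packing. We denote its cost by $\CFFf(L)$.

\subsection{The Main Problem with Linear Cost}\label{linear}

\begin{theorem}\label{main}
Let $D\geq1$ and $f\in[\frac12,1]$. On every feasible instance, the number $N$ of bins used by CFFf satisfies
\begin{equation}
N\leq \frac43\cdot\frac{S_L}{b_{\max}}+\frac53 .
\label{count}
\end{equation}
In particular, for a linear cost,
\begin{equation}
\CFFf(L)\leq \tfrac43S_L+\tfrac53b_{\max},
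\label{improved}
\end{equation}
which implies~\eqref{original}.
\end{theorem}

\begin{proof}
Scale sizes so that $b_{\max}=1$. Let $q$ be the number of bins opened in Step~4. Let $p$ be the number of bins opened in Steps~1 and~2 that end with load $1$.

Of the bins opened in Steps~1 and~2, only the last NFC bin can have load below $1$. Hence $N\leq p+q+1$.

An item opens at most one bin in Step~4, and only after filling a bin in Step~2. Hence $q\leq p$.

At most one bin opened in Step~4 ends with load at most $\frac12$. Indeed, suppose that two do. Both were opened for remainders of size at most $\frac12$. The earlier bin therefore has capacity $1$, and always has free space at least $\frac12$. So Step~3 would have found room for the remainder that opened the later bin, a contradiction.

These three facts give
\[
S_L\ \geq\ p+\frac{q-1}{2}\ \geq\ \frac34(p+q)-\frac12\ \geq\ \frac34N-\frac54,
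\]
which is~\eqref{count}. For a linear cost each bin costs at most $b_{\max}$, and~\eqref{improved} follows.
\end{proof}

\subsection{The Main Problem with Monotone Cost}\label{monotone}

CFFf never consults the costs, so~\eqref{count} remains available when they are not linear.

\begin{theorem}\label{monotoneTheorem}
Let $D\geq1$ and $f\in[\frac12,1]$. On every feasible instance with a monotone cost,
\[
\CFFf(L)\leq \tfrac43\OPT(L)+\tfrac53c_{\max}.
\]
\end{theorem}

\begin{proof}
No bin costs more than $c_{\max}$, so $\CFFf(L)\leq Nc_{\max}$. No unit of capacity costs less than $c_{\max}/b_{\max}$, so $\OPT(L)\geq S_Lc_{\max}/b_{\max}$. Now multiply~\eqref{count} by $c_{\max}$.
\end{proof}

\section{Performance Evaluation}\label{evaluation}

Experiments on random instances are reported in~\cite{CHCT}. We examine worst cases instead, to check that the simpler analysis loses nothing in the constants.

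\subsection{Instances}

Let $h$ be a positive integer, and take one bin class of capacity and cost $b_{\max}=2h$. The following two lists are feasible for every $D\geq1$, and their packings do not depend on $f$.

\begin{itemize}
\item $L_1$ consists of $n$ items of size $3h+1$. Each fills one bin and leaves a remainder $h+1$. No two remainders fit together, so $\CFFf(L_1)=4hn$, while $S_{L_1}=(3h+1)n$.

\item $L_2=(b_{\max}+1,\,1)$. The first item opens two bins, and the second opens the first NFC bin. Thus $\CFFf(L_2)=3b_{\max}$, while $S_{L_2}=b_{\max}+2$.
\end{itemize}

\subsection{Results}

\begin{proposition}\label{tight}
Fix $D\geq1$ and $f\in[\frac12,1]$, and consider all feasible instances with a linear cost.
\begin{enumerate}
\item The factor $\frac43$ in~\eqref{improved} cannot be lowered, whatever fixed multiple of $b_{\max}$ is added. For $D\geq2$ this remains true with $\OPT(L)$ in place of $S_L$.
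\item With the factor $\frac43$, the constant $\frac53$ in~\eqref{improved} cannot be lowered.
\end{enumerate}
\end{proposition}

\begin{proof}
The ratio $\CFFf(L_1)/S_{L_1}=4h/(3h+1)$ tends to $\frac43$ as $h$ grows. For each $h$, the additive term becomes negligible as $n$ grows.

Now let $D\geq2$. Lay the items of $L_1$ end to end and cut at the multiples of $b_{\max}$. Each item has size at most $2b_{\max}$, so it is cut at most twice. Hence $\OPT(L_1)\leq S_{L_1}+b_{\max}$, which completes the first claim.

For the second claim, observe that
\[
\CFFf(L_2)-\tfrac43S_{L_2}=\tfrac53b_{\max}-\tfrac83,
\]
and let $h$ grow.
\end{proof}

A similar instance shows that our proof also repairs a step of the original one. Inequality~(7) of~\cite{CHCT} assigns the factor $3/(2+f)$ to category $Z$, which is $\frac65$ for $f=\frac12$. Take this $f$, capacities $100$ and $99$, and items of size $151$. Every remainder has size $51$ and opens its own bin of capacity $99$, so it belongs to $Z$. Each item then costs $199$, which exceeds $\frac65\cdot151$. The statement~\eqref{original} is unaffected, by Theorem~\ref{main}.

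\section{Conclusions and Perspectives}

The guarantee of Carli et al.\ follows from two facts. Each bin opened for a remainder comes with a full bin, and all but one of the bins opened for remainders hold more than $b_{\max}/2$. For feasible instances with $D\geq1$, these facts give the asymptotic factor $\frac43$ for every fill factor and every monotone cost.

The proof does not depend on which bin with enough room is chosen in Step~3. Nor does it depend on which sufficient capacity is chosen in Step~4 for a remainder larger than $b_{\max}/2$. An implementation may tune both choices and keep the guarantee.

For $D\geq2$, the asymptotic worst-case ratio of CFFf to the optimum, taken over all bin classes with monotone costs, is exactly $\frac43$. For $D=1$ we have proved the same upper bound, but tightness only with respect to $S_L$. We leave open the exact ratio to the optimum in that case, as a function of $f$.

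\end{document}
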